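# Tight Lower Bounds for Best Response Dynamics in Distance Preservation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distance preservation game (DPG), agents choose locations in the unit interval and try to match their ideal distances to each other. Aziz et al. (2025) showed that if the ideal distances of $n$ agents are symmetric and multiples of $1/k$, then best response dynamics started with all agents at $0$ stops after $O(kn^2)$ steps. We prove that this bound is tight in both parameters. For every $k$ and every sufficiently large $n$, we construct such a game in which every order of moves needs $\Omega(kn^2)$ steps. We also show that random noise does not make the dynamics fast. There are symmetric DPGs of maximum degree three in which, after each ideal distance is perturbed by noise of constant magnitude, there is with high probability an initial profile from which every order of moves needs $2^{\Omega(n)}$ steps. Both lower bounds are unconditional.

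## 1 Introduction

Suppose that colleagues share a corridor and that certain pairs agree on how far apart they would like to sit. Nobody plans the seating. Instead, a dissatisfied person occasionally moves to the spot that currently suits them best. How long can it take until the corridor is quiet? And can a manager shorten this process by deciding who moves next?

Aziz et al. (2025) model such situations as *symmetric distance preservation games*. They show that finding a jump stable location profile, i.e., one in which nobody wants to move, is PLS-complete. Their positive result for these games relies on bounded precision: if all ideal distances are multiples of $1/k$, then best response dynamics started at $0$ stops after $O(kn^2)$ steps. They complement this with a game on twelve agents that needs $\Omega(k)$ steps. The following smaller game uses the same mechanism.

**Example 1.** Four agents $a,b,c,y$ have ideal distance $0$ on the pairs $ab$, $bc$, $by$, $cy$, and ideal distance $1/k$ on the pair $ay$. Five further agents have ideal distance $0$ to each other. Agents $a$ and $c$ each have ideal distance $1$ to one of these five, and $b$ to two of them. All relationships are mutual, and everybody starts at $0$.

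The five additional agents never move. At first only $a$ can improve, and it moves to $1/k$. Then $b$, $c$, and $y$ follow in this order. Now $a$ moves to $2/k$, and the pattern repeats for $4k$ steps in total.

Disjoint copies of this game need $\Omega(kn)$ steps. This is the limit for examples in which agents only move to the right, and it is a factor of $n$ below the upper bound. To close the gap, agents must move back and forth many times. Moreover, a clever order of moves must be unable to skip these oscillations.

**Our Contribution.** We determine the worst-case length of the dynamics up to a constant factor. Table 1 summarizes our results.

- For all $k\ge1$ and all sufficiently large $n$, we construct a symmetric DPG with ideal distances in $\{0,1/k,1\}$ in which *every* run from $0$ has $\Omega(kn^2)$ steps. Thus, no rule for selecting the next agent improves the bound of Aziz et al. by more than a constant factor. Neither do simultaneous moves.
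- If every agent cares about at most $\Delta$ others, where $\Delta\le n$ exceeds an absolute constant, the worst case is $\Theta(kn\Delta)$.

Slow convergence might still be an artifact of finely tuned distances. We therefore also study games whose distances are randomly perturbed.

- We give preference graphs of maximum degree three, with a single cycle, on which the dynamics remains exponential under noise of constant magnitude. With probability $1-2^{-\Omega(n)}$, there is an initial profile from which every run has $2^{\Omega(n)}$ steps. As is usual in the smoothed analysis of local search, this profile may depend on the perturbed instance.

These results concern the dynamics. They are not lower bounds for arbitrary algorithms.

| Symmetric DPGs | Initial profile | Aziz et al. (2025) | Our bound, for every order |
|---|---|---|---|
| $k$-discrete | all at $0$ | $\Omega(k)$ and $O(kn^2)$ | $\Omega(kn^2)$ |
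| $k$-discrete, degree $\Delta$ | all at $0$ | $O(kn\Delta)$, by their proof | $\Omega(kn\Delta)$ |
| perturbed, degree $3$ | worst case | not studied | $2^{\Omega(n)}$ with high probability |

*Table 1: Worst-case number of best response steps, for sufficiently large $n$ and $\Delta\le n$.*

**Related Work.** Deligkas et al. (2026) study a variant of DPGs in which agents occupy distinct vertices of a graph. There, jump stable allocations of symmetric games can be found in polynomial time. Our results are closer to the following lines of work.

- In *majority and minority processes*, the vertices of an unweighted graph switch between two states. Quadratic lower bounds are known for adversarially chosen orders. For synchronous majority processes, Frischknecht et al. (2013) prove a bound of $\Omega(n^2/\log^2 n)$ rounds. For minority processes, Papp and Wattenhofer (2019) prove a bound of $\Omega(n^{2-\varepsilon})$ steps for every order. For $k=1$, our game is a process of this kind with both attracting and repelling edges, and it attains $\Omega(n^2)$ for every order.
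- For *weighted local max-cut*, exponential lower bounds use recursive gadgets in which each level makes the next one flip several times (Monien and Tscheuschner, 2010; Michel and Scott, 2023). We use this idea as well. The difficulty in our setting is that edges have no weights, and losing a constant factor per level would lower the final exponent.
- In *smoothed analysis* (Spielman and Teng, 2004), single-vertex local search for max-cut is polynomial on graphs of logarithmic degree (Elsässer and Tscheuschner, 2011) and quasi-polynomial in general (Etscheid and Röglin, 2017). Boodaghians et al. (2020) obtain a quasi-polynomial bound for network coordination games with constantly many strategies. DPGs behave differently, although their PLS-hardness is proved by a reduction from max-cut.

From Aziz et al., we borrow the use of an immobile clique and of the ideal distance $1/k$ to repeat a process $k$ times. Our gadgets coordinate by request and acknowledgment signals, as asynchronous circuits do. The probabilistic lemma behind our second result adapts an argument of Lueker (1998) for random subset sums.

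## 2 Model

A DPG consists of a set $N$ of $n$ agents. Each agent $i$ has a relationship set $M_i\subseteq N\setminus\{i\}$ and ideal distances $d_i:M_i\to[0,1]$. In a location profile $A\in[0,1]^n$, agent $i$ has utility

$$u_i(A)=\sum_{j\in M_i}\Bigl(1-\bigl|\,|A_i-A_j|-d_i(j)\bigr|\Bigr).$$

The social welfare is $\sum_i u_i(A)$. A *beneficial jump* is a change of $A_i$ that strictly increases $u_i$. A profile without beneficial jumps is *jump stable*.

### 2.1 Classes of Games

**Symmetric DPGs.** A DPG is symmetric if $j\in M_i$ implies $i\in M_j$ and $d_i(j)=d_j(i)$. All our games are symmetric, so we describe them by undirected *preference graphs* with one ideal distance per edge. Two agents are *friends* if their ideal distance is $0$ and *enemies* if it is $1$.

**$k$-discrete DPGs.** A DPG is $k$-discrete if all ideal distances are multiples of $1/k$.

### 2.2 Best Response Dynamics

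A *step* selects an agent with a beneficial jump and moves it to the leftmost location that maximizes its utility. A *run* is a maximal sequence of steps. Different selections of agents give different runs. The algorithm of Aziz et al. starts from the *zero profile*, in which everybody is at $0$.

**Proposition 1** (Aziz et al., 2025, Theorem 3 and its proof). *In a symmetric $k$-discrete DPG, every step of a run from the zero profile increases the social welfare by at least $2/k$. Hence, the run has at most $\frac k2\sum_i|M_i|$ steps.*

## 3 Discrete Ideal Distances

We first show that Proposition 1 cannot be improved by more than a constant factor. The main text explains the constructions, and Appendix A contains the complete proofs.

**Theorem 1.** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge1$, some symmetric DPG with $n$ agents and ideal distances in $\{0,1/k,1\}$ has the following property. Every run from the zero profile has at least $ckn^2$ steps. The same bound holds if*

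1. *a step may be any beneficial jump to a multiple of $1/k$, or*
2. *a step may consist of simultaneous best responses by any nonempty set of agents with beneficial jumps.*

*Proof Sketch.* As in Example 1, the agents advance by $1/k$ in each of $k$ rounds. Within a round, they use only two adjacent locations and form a recursively defined module $H_J$.

Moving a module $H_j$ from one location to the other forces its submodule $H_{j-1}$ to move forward, backward, and forward again. One agent reports the completion of each passage, and the next passage cannot begin earlier. A round therefore takes at least $3^J$ steps in every order.

It remains to keep the module small. It consists of groups joined by complete bipartite graphs. The group that pushes an agent has to outnumber the groups that resist it, and we let it do so by exactly one. This condition relates groups that are two layers apart. As a result, group sizes triple only every *second* level of the recursion. Hence, $n=O(3^{J/2})$, and a round has $\Omega(n^2)$ steps. ∎

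The theorem also determines the worst case for sparse games.

**Corollary 1.** *Let $n_0\le\Delta\le n$ and $k\ge1$. In symmetric $k$-discrete DPGs with $n$ agents and $|M_i|\le\Delta$ for all $i$, every run from the zero profile has $O(kn\Delta)$ steps. In some such game, every run from the zero profile has $\Omega(kn\Delta)$ steps.*

*Proof.* The upper bound is Proposition 1. For the lower bound, take $\lfloor n/\Delta\rfloor$ disjoint copies of the game from Theorem 1 with $\Delta$ agents, and add isolated agents. The copies do not interact, so every run has at least $\lfloor n/\Delta\rfloor\, ck\Delta^2\ge ckn\Delta/2$ steps. ∎

## 4 Perturbed Ideal Distances

The game in Theorem 1 relies on exact values, so one may hope that noise removes slow convergence. We next show that it does not, even on very sparse graphs.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. There is a graph on $n$ agents with maximum degree three and exactly one cycle, together with an interval of length $1/1000$ for each edge. If the ideal distances are drawn independently and uniformly from these intervals, then with probability at least $1-2^{-cn}$ there is a location profile from which every run has at least $2^{cn}$ steps.*

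*Proof Sketch.* Every second agent on the cycle can be placed to the left or to the right of its two neighbors on the cycle. This gives exponentially many ways to fold the cycle into the unit interval. We show that, with high probability, one folding realizes all its ideal distances exactly, except for an error $0<\delta\le2^{-\Omega(n)}$ on a single edge.

Each agent on the cycle is also attracted by an immobile agent on its right. The error then travels around the cycle. In each step, exactly one agent has a beneficial jump, and its best response is to move right by $\delta$. This continues until the cycle has moved a constant distance. ∎

## 5 Conclusion

For symmetric $k$-discrete DPGs, best response dynamics from the zero profile takes $\Theta(kn^2)$ steps in the worst case, even with the best order of moves. Without bounded precision, noise of constant magnitude does not prevent exponentially long runs from a worst-case initial profile.

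Our constructions leave three questions open. First, Theorem 1 uses both friends and enemies. Can a quadratic bound for every order be obtained with enemies only? Second, does Theorem 1 extend to beneficial jumps to arbitrary real locations? Finally, how long does the dynamics take on perturbed games when it starts from the zero profile?

## A Appendix: Omitted Proofs

### A.1 Proof of Theorem 1

We first analyze a process with two states per agent and then embed it in the unit interval.

**Spins and fields.** Consider a graph whose edges join friends or enemies. Give every agent $i$ a *spin* $\sigma_i\in\{-1,+1\}$. The *field* of $i$ is

$$\varphi_i=\sum_{j\text{ friend of }i}\sigma_j-\sum_{j\text{ enemy of }i}\sigma_j,$$

and its *margin* is $\sigma_i\varphi_i$. For a set $S$ of agents, we write $[S]=\sum_{i\in S}\sigma_i$. We call $S$ *uniform* if all its agents have the same spin.

**The modules.** Each module $H_j$ has an *input group* $X_j$ of size $p_j$ and an *output agent* $y_j$. Every agent of $X_j$ has exactly $\ell_j$ neighbors in $H_j$. All of them are friends, and none lies in $X_j$.

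The module $H_0$ consists of two input agents, both friends of $y_0$. Thus, $p_0=2$ and $\ell_0=1$.

For $j\ge1$, define

$$q_j=p_{j-1}+1,\qquad r_j=\ell_{j-1}+1,\qquad p_j=r_j+1,\qquad \ell_j=3q_j.\tag{1}$$

The module $H_j$ consists of $H_{j-1}$ and the following new agents:

- the input group $X_j$;
- groups $C^1,C^2,C^3$, each of size $q_j$;
- groups $D^1,D^2,D^3$, each of size $r_j$;
- two agents $g_j$ and $y_j$.

Fix an order on $C^2$ and an order on $C^3$. The new edges are as follows.

- For $h=1,2,3$, every agent of $C^h$ is a friend of all agents in $X_j\cup D^h$.
- Every agent of $X_{j-1}$ is a friend of all agents in $D^1\cup D^3$ and an enemy of all agents in $D^2$.
- There is a cycle of friends that visits $y_{j-1}$, the agents of $C^2$ in order, $g_j$, the agents of $C^3$ in order, and $y_j$, and then returns to $y_{j-1}$.
- Agents $g_j$ and $y_{j-1}$ are enemies.

Note that the new edges meet $H_{j-1}$ only in $X_{j-1}$ and $y_{j-1}$.

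**Sweeps.** For $v\in\{-1,+1\}$, the *sweep* $S_j(v)$ is a list of sets of agents, called *stages*. Starting with all spins equal to $-v$ and flipping the stages in order turns all spins of $H_j$ into $v$.

The sweep $S_0(v)$ has the stages $X_0$ and $\{y_0\}$. For $j\ge1$, the sweep $S_j(v)$ is

$$
\begin{aligned}
&X_j;\ \ C^1;\ \ D^1;\ \ S_{j-1}(v);\\
&C^2\text{ one by one};\ \ D^2;\ \ S_{j-1}(-v);\\
&\{g_j\};\ \ C^3\text{ one by one};\ \ D^3;\ \ S_{j-1}(v);\ \ \{y_j\}.
\end{aligned}
$$

Here, "one by one" means that the agents form singleton stages in their fixed order. By induction, $S_j(v)$ has at least $3^j$ stages.

A *state* of a sweep arises by completing some initial stages, but not all of them, and flipping a proper subset of the next stage. This subset may be empty. The remaining agents of that stage are *due*.

When $H_j$ is part of a larger graph, outside agents contribute to the field of $y_j$. We call this contribution the *load*. Agents outside $X_j\cup\{y_j\}$ will have no outside neighbors.

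**Lemma 1.** *The following statements hold for every $j\ge0$.*

*(a) If $H_j$ is uniform and the load is $+1$ or $-1$, then every agent of $H_j\setminus X_j$ has margin at least $1$.*

*(b) Consider a state of $S_j(v)$ with load $-v$. Every due agent of $H_j\setminus X_j$ has margin exactly $-1$, and every other agent of $H_j\setminus X_j$ has margin at least $1$.*

*Proof.* We use induction on $j$. Negating all spins and the load preserves all margins. We may therefore assume that all spins are $+1$ in (a) and that $v=+1$ in (b).

For $j=0$, statement (a) holds because $y_0$ has field at least $2-1$. In (b), its field is $[X_0]-1$. This is at most $-1$ during the first stage and equals $1$ when $y_0$ is due.

Now let $j\ge1$, and write $q=q_j$ and $r=r_j$. By (1), we have $|X_{j-1}|=q-1$, $\ell_{j-1}=r-1$, and $|X_j|=r+1$. Let $f$ be the first agent of $C^2$. The load on $y_{j-1}$ is

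$$\lambda=\sigma_f-\sigma_{g_j}+\sigma_{y_j}.\tag{2}$$

For (a), the groups $C^h$, $D^1$, and $D^3$ have only friends. The fields on $D^2$, $X_{j-1}$, and $g_j$ are $q-(q-1)$, $r+(r-1)$, and $2-1$, respectively. The field on $y_j$ is at least $2-1$. Finally, $\lambda=1$, so the induction hypothesis covers $H_{j-1}\setminus X_{j-1}$.

For (b), let $(\kappa_1,\kappa_2,\kappa_3)=(+1,-1,+1)$. The $h$-th *inner sweep* is then $S_{j-1}(\kappa_h)$. Outside the inner sweeps, $H_{j-1}$ is uniform. We consider each type of agent separately.

**Agents of $H_{j-1}\setminus X_{j-1}$.** The agents $f$, $g_j$, and $y_j$ flip immediately after the first, second, and third inner sweep, respectively. By (2), the load $\lambda$ is always $\pm1$, and it equals $-\kappa_h$ throughout the $h$-th inner sweep. Hence, part (b) of the induction hypothesis applies during the inner sweeps, and part (a) applies at all other times.

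**Agents of $X_{j-1}$.** Their field is $b=[D^1]-[D^2]+[D^3]$ plus the spins of their $r-1$ friends in $H_{j-1}$.

During the $h$-th inner sweep, $b=\kappa_hr$. The field thus has sign $\kappa_h$ and absolute value at least $1$. In the first stage of that sweep, the $r-1$ friends all have spin $-\kappa_h$, so the field is exactly $\kappa_h$. This proves the claim during the inner sweeps.

At all other times, let $w$ be the common spin of $H_{j-1}$. Then $wb=r$, except during a stage $D^h$. In that stage at most $r-1$ agents have flipped, so $wb\ge r-2(r-1)=2-r$. The margin is therefore at least $(2-r)+(r-1)=1$.

**Agents of $D^h$.** Their field is $[C^h]+\kappa_h[X_{j-1}]$. Since $|X_{j-1}|=q-1$, their margin is at least $1$ whenever $C^h\cup D^h$ is uniform.

The remaining states lie in the stages of $C^h$ and $D^h$. There, $\kappa_h[X_{j-1}]=-(q-1)$. While $C^h$ is incomplete, $[C^h]\le q-2$ and the field is at most $-1$. During the stage $D^h$, the field is exactly $1$.

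**Agents of $C^1$.** Their field is $[X_j]+[D^1]$. During the stage $X_j$, it is at most $(r-1)-r=-1$. During the stage $C^1$, it is $(r+1)-r=1$. It never decreases afterwards.

**Agents of $C^2$ and $C^3$.** Let $i\in C^h$ have predecessor $i^-$ and successor $i^+$ on the cycle of friends. Its field is

$$[X_j]+[D^h]+\sigma_{i^-}+\sigma_{i^+}.$$

Before $i$ is due, both $i^-$ and $i^+$ have spin $-1$, and $[X_j]+[D^h]\le1$. The field is then at most $-1$. Agent $i$ becomes due exactly when $i^-$ first flips. This includes the case $i=f$, since $y_{j-1}$ is the last stage of the first inner sweep. At this moment, the field is $1+1-1=1$.

The predecessor keeps spin $+1$ at least until $D^h$ is complete, so the field remains at least $1$ until then. Afterwards, it is at least $(r+1)+r-2\ge1$.

**Agent $g_j$.** Its field is the spin of the last agent of $C^2$, plus the spin of the first agent of $C^3$, minus $\sigma_{y_{j-1}}$. Before $C^2$ is complete, this is at most $-1$. From then until the end of the second inner sweep, $\sigma_{y_{j-1}}=+1$ and the field is $-1$. When $y_{j-1}$ flips back, $g_j$ becomes due and has field $1$. The field stays $1$ until the first agent of $C^3$ flips, and it is at least $1$ afterwards.

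**Agent $y_j$.** Its field is the spin of the last agent of $C^3$, plus $\sigma_{y_{j-1}}$, plus the load $-1$. Before $C^3$ is complete, this is at most $-1$. From then until the end of the third inner sweep, $\sigma_{y_{j-1}}=-1$ and the field is $-1$. Agent $y_j$ then becomes due with field $1$, and its flip ends the sweep. ∎

**The game.** Fix $J\ge1$. Write $p=p_J$, $\ell=\ell_J$, $y=y_J$, and $X_J=\{x_1,\dots,x_p\}$. We call the agents of $H_J$ *movers*. We extend $H_J$ as follows.

- Agents $x_i$ and $x_{i+1}$ are friends for $1\le i<p$.
- Agents $x_1$ and $y$ have ideal distance $1/k$. We call this the *special edge*.
- There are $\ell+p+2$ new agents, called *anchors*, who are all friends of each other.
- Each of $x_1,\dots,x_{p-1}$ is an enemy of $\ell+1$ anchors, and $x_p$ is an enemy of $\ell$ anchors.

We multiply all locations and utilities by $k$, so locations lie in $[0,k]$. Up to an additive constant, an agent at $z$ receives $-|z-A_j|$ from a friend $j$ and $+|z-A_j|$ from an enemy $j$. From the other end $j$ of the special edge, it receives $-\bigl||z-A_j|-1\bigr|$.

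An anchor has $\ell+p+1$ friends and at most $p$ enemies. As long as all anchors are at $0$, each anchor's utility is thus strictly decreasing in its location. Hence, no anchor ever moves.

**One round.** Fix $t\in\{0,\dots,k-1\}$. We identify location $t$ with spin $-1$ and location $t+1$ with spin $+1$. Consider a state of $S_J(+1)$ in which the first stage is carried out in the order $x_1,\dots,x_p$. Within this stage, we now call only the next agent due. We determine the utility of each mover as a function of its own location.

*On the interval $[t,t+1]$.* Here the utility is linear. Its slope is the mover's field, where anchors count as having spin $-1$ and the special edge counts as an enemy edge.

The load on $y$ is $-\sigma_{x_1}$. It is $+1$ in the initial, uniform state and $-1$ in all later states. Lemma 1 therefore applies to all movers outside $X_J$.

During the first stage, each $x_i$ has $\ell$ friends outside $X_J$, all with spin $-1$. Also, $\sigma_y=-1$. Consequently,

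$$\varphi_{x_1}=2+\sigma_{x_2},\qquad \varphi_{x_i}=1+\sigma_{x_{i-1}}+\sigma_{x_{i+1}}\ \ (1<i<p),\qquad \varphi_{x_p}=\sigma_{x_{p-1}}.$$

Thus, $x_i$ has field $-1$ before it is due and field $1$ when it is due. Its field does not decrease in later states of the sweep. Altogether, every due mover has margin exactly $-1$, and every other mover has margin at least $1$.

*Outside this interval.* We claim that the slope is at least $1$ on $[0,t]$ and at most $-1$ on $[t+1,k]$. In the first range, all other movers lie to the right. In the second range, all other agents lie to the left.

- A mover outside $X_J\cup\{y\}$ has more friends than enemies by Lemma 1(a). It has no edge to an anchor, so the claim follows.
- Agent $y$ has two friends and the special edge, whose slope is $\pm1$. The claim follows again.
- On $[0,t]$, the friends and anchors of $x_i$ all contribute slope $+1$. They outweigh the special edge, if it is present.
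- On $[t+1,k]$, an agent $x_i$ with $i>1$ has slope $-1$, because it has one more friend than it has enemies. Agent $x_1$ has equally many friends and enemies. Since $y$ is at $t$, the special edge gives it slope $-1$.

It follows that exactly the due movers have beneficial jumps. The unique best response of a due mover is to switch between $t$ and $t+1$. This switch gains exactly $1$, and every further unit of movement loses at least $1$. Hence, the switch is also its only beneficial jump to an integer location.

**Counting the steps.** Every step leads to another state of the sweep or completes the sweep. This remains true if several due agents move simultaneously. In either case, a step completes at most one stage.

Once the sweep is complete, all movers are at $t+1$, which is the initial state of the next round. The zero profile is the initial state for $t=0$. Every run therefore goes through all $k$ rounds and has at least $k3^J$ steps, also in variants 1 and 2.

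Finally, (1) gives $p_0=2$, $p_1=3$, and $p_j=3p_{j-2}+5$ for $j\ge2$. Thus, $p_j+\frac52=3(p_{j-2}+\frac52)$ and $p_j=O(3^{j/2})$. Level $j\ge1$ adds

$$p_j+3q_j+3r_j+2=4p_j+3p_{j-1}+2$$

agents. Including the anchors, the game therefore has at most $K3^{J/2}$ agents for an absolute constant $K$.

Given $n\ge K\sqrt3$, choose the largest $J$ with $K3^{J/2}\le n$, and add isolated agents to reach $n$. Then $3^J>n^2/(3K^2)$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

We first show that random numbers can be signed so that their total is exponentially small while all partial sums stay bounded. The second part of the proof adapts the interval-growth argument of Lueker (1998).

**Lemma 2.** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $m$. Let $\xi_1,\dots,\xi_m$ be independent with density $1-|x|$ on $[-1,1]$. With probability at least $1-2^{-\gamma m}$, there are signs $s_1,\dots,s_m\in\{-1,+1\}$ such that*

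$$\Bigl|\sum_{j\le t}s_j\xi_j\Bigr|\le5\ \text{ for all }t\le m\qquad\text{and}\qquad0<\sum_{j\le m}s_j\xi_j\le2^{-\gamma m}.$$

*Proof.* Extend $(\xi_j)$ to an infinite sequence of independent variables with the same distribution.

**Provisional signs.** We define signs together with their partial sums $o_j$, starting from $o_0=0$. If $|o_{j-1}|\le1/2$, we call $j$ *free* and give it sign $+1$. Otherwise, we choose its sign so that $|o_j|=\bigl||o_{j-1}|-|\xi_j|\bigr|$. By induction, $|o_j|\le3/2$ for all $j$.

Suppose that $|\xi_j|,|\xi_{j+1}|\ge1/2$, which has probability $1/16$. If neither $j$ nor $j+1$ is free, then $|o_j|\le1$ and $|o_{j+1}|\le1/2$. Hence, one of $j,j+1,j+2$ is free.

Let $M=\lfloor m/200\rfloor$. Applying a Chernoff bound to disjoint triples shows that at least $3M$ indices up to $m$ are free, except with probability $2^{-\Omega(m)}$.

Whether $j$ is free depends only on earlier variables. Consequently, the values $\xi_j$ at successive free indices are independent and have the original distribution. We split the first $3M$ free indices into three consecutive batches of size $M$. Reversing the sign of a free index $j$ changes the sum by $-2\xi_j$. This variable has density at least $1/4$ on $[-1,1]$.

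**One batch.** Let $Y_1,\dots,Y_M$ be the values $-2\xi_j$ in one batch. Put $W=[-\frac12,\frac12]$ and $\varepsilon=(7/8)^{M/3}$, which is less than $1/2$ for large $m$. Define

$$U_0=(-\varepsilon,\varepsilon),\qquad U_t=U_{t-1}\cup\bigl((U_{t-1}+Y_t)\cap W\bigr).$$

Every point of $U_t$ is within $\varepsilon$ of the sum of a subsequence of $Y_1,\dots,Y_t$ whose partial sums all have absolute value at most $\frac12+\varepsilon\le1$. We call such a subsequence *bounded*.

Let $\mu_t$ be the Lebesgue measure of $U_t$, and let $\psi_t=1/\mu_t-1$. Condition on $U_{t-1}$, and write $\mu=\mu_{t-1}$ and $G=\mu_t-\mu$. Then $0\le G\le\mu$. Each point of $W\setminus U_{t-1}$ enters $U_t$ with probability at least $\mu/4$, so $\mathbb E[G]\ge\mu(1-\mu)/4$. Therefore,

$$\mathbb E[\psi_{t-1}-\psi_t]=\mathbb E\Bigl[\frac{G}{\mu(\mu+G)}\Bigr]\ge\frac{\mathbb E[G]}{2\mu^2}\ge\frac{\psi_{t-1}}8.$$

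Removing the conditioning and iterating gives $\mathbb E[\psi_M]\le(7/8)^M/(2\varepsilon)=\varepsilon^2/2$. By Markov's inequality, $\psi_M<\varepsilon$ with probability at least $1-\varepsilon$.

In this event, $W\setminus U_M$ has measure less than $\varepsilon$. Thus, *every* point of $W$ is within $2\varepsilon$ of the sum of a bounded subsequence.

**Correcting the signs.** With probability $1-2^{-\Omega(m)}$, all three batches lie among the first $m$ indices and have this property. Since $-o_m/3\in W$, each batch contains a bounded subsequence whose sum is within $2\varepsilon$ of $-o_m/3$. We reverse the signs of these indices.

The resulting total has absolute value at most $6\varepsilon=2^{-\Omega(m)}$. All partial sums have absolute value at most $3/2+3<5$. Almost surely, no signed total is zero. Negating all signs if necessary makes the total positive. ∎

**The game.** Let $\eta=1/1000$ and $m=\lfloor n/8\rfloor$. The preference graph has a cycle $v_1,\dots,v_{2m}$. Each $v_i$ is adjacent to its own *anchor* $z_i$, which is adjacent to two leaves. The remaining agents are isolated. This graph has maximum degree three and exactly one cycle.

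Let $d_i$ be the ideal distance on the edge $v_iv_{i+1}$, where $d_{2m}$ belongs to $v_{2m}v_1$. Each $d_i$ is uniform on $[\frac14,\frac14+\eta]$. All other ideal distances are uniform on $[0,\eta]$. We denote the one on $v_iz_i$ by $e_i$.

The variables $\xi_j=(d_{2j-1}-d_{2j})/\eta$ satisfy the assumptions of Lemma 2. Suppose that its conclusion holds, fix the signs $s_j$, and put

$$\delta=\sum_{j=1}^m s_j(d_{2j-1}-d_{2j})\in(0,\eta2^{-\gamma m}].$$

**The initial profile.** Define

$$P_1=\tfrac12,\qquad P_{2j}=P_{2j-1}+s_jd_{2j-1},\qquad P_{2j+1}=P_{2j}-s_jd_{2j}.$$

Then $P_{2m+1}=P_1+\delta$. Place $v_i$ at $P_i$ for $i\le2m$, and place $z_i$ at $P_i+\frac1{16}+e_i$. Put both leaves of $z_i$ to its right, exactly at their ideal distances.

By Lemma 2, every $P_i$ with odd index is within $5\eta$ of $1/2$. Hence, all these locations lie in $[0,1]$.

**The run.** Write the current location of $v_i$ as $P_i+w_i$. We consider profiles in which the anchors and leaves have not moved and

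$$w_1=\dots=w_j=h+\delta,\qquad w_{j+1}=\dots=w_{2m}=h,\tag{3}$$

where $0\le j<2m$ and $0\le h\le\frac1{32}-\delta$. We claim that only $v_{j+1}$ has a beneficial jump and that its unique best response is $w_{j+1}=h+\delta$. We argue in terms of an agent's *cost*, i.e., the sum of its deviations from its ideal distances.

The leaves have cost zero and therefore do not move. If an anchor moves left by $s>0$, the cost from its leaves rises by $2s$, while the cost from $v_i$ falls by at most $s$. If it moves right, the cost from $v_i$ rises, and the cost from its leaves cannot fall. Thus, the anchors do not move either.

For the agents on the cycle, set $w_0=w_{2m}+\delta$ and $w_{2m+1}=w_1-\delta$. Suppose that $v_i$ moves to $P_i+w$ with $|w|\le1/5$. Since $\frac15+\frac1{32}+\delta<\frac14$, it stays on the same side of each of its two neighbors on the cycle. Its cost is therefore

$$|w-w_{i-1}|+|w-w_{i+1}|+\Bigl|\,\bigl|\tfrac1{16}+e_i-w\bigr|-e_i\Bigr|.\tag{4}$$

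Let $w^*=\max(w_{i-1},w_{i+1})$, which lies in $[0,\frac1{32}]$.

- For $w<w^*$, the first two terms of (4) have total slope at most $0$, and the third has slope $-1$.
- For $w>w^*$, the first two terms have total slope $2$, and the third has slope at least $-1$.

Hence, $w^*$ is the unique minimizer in this range. By (3), we have $|w_{i-1}-w_{i+1}|\le\delta$, so the minimum cost is at most $\frac1{16}+\delta$. For $|w|>1/5$, the anchor alone causes a cost of at least $\frac15-\frac1{16}-2\eta>\frac1{16}+\delta$. Thus, $w^*$ is the unique best response in the entire unit interval.

In the profile (3), we have $w^*=h+\delta$ for $i\le j+1$ and $w^*=h$ for $i>j+1$. This proves the claim.

The initial profile has the form (3) with $h=j=0$. After every $2m$ steps, $h$ has increased by $\delta$. Every run therefore has at least

$$2m\Bigl\lfloor\frac1{32\delta}\Bigr\rfloor\ge2^{\gamma m}$$

steps. This holds with probability at least $1-2^{-\gamma m}$. Since $m\ge n/9$ for large $n$, the theorem follows with $c=\gamma/9$. ∎

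## References

H. Aziz, H. Chan, P. Lederer, S. Narang, and T. Walsh. Distance preservation games. *IJCAI*, 2025. arXiv:2505.05765.

S. Boodaghians, R. Kulkarni, and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. *ITCS*, 2020.

A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, and Š. Schierreich. Stability in distance preservation games on graphs. *AAMAS*, 2026. arXiv:2602.15784.

R. Elsässer and T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. *ICALP*, 2011.

M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 13(2), 2017.

S. Frischknecht, B. Keller, and R. Wattenhofer. Convergence in (social) influence networks. *DISC*, 2013.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1), 1998.

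L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in local max-cut. Preprint, 2023.

B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. *CIAC*, 2010.

P. A. Papp and R. Wattenhofer. Stabilization time in minority processes. *ISAAC*, 2019.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.
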